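# The volume stopping test: a sharp bound for fixed steps, and how serious steps break it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahiense, Maculan and Sagastizábal stop their revised Volume Algorithm when the aggregate supergradient has norm at most $\delta_w$ and its error is at most $\delta_\varepsilon$. We study the worst-case number of oracle calls needed to pass this test, in unrestricted dimension. Let $M$ bound the supergradients, let $R$ bound the distance to a solution, and put $N^*=(M/\delta_w)^2\ln^2(\delta_wR/\delta_\varepsilon)$. Our statements are asymptotic, as $\delta_w/M\to0$ and $\delta_\varepsilon/(\delta_wR)\to0$. On Lagrangian duals of linear programs, the best method with predetermined coefficients needs $(1+o(1))N^*$ calls, and a volume recursion attains this bound. On bounded monotone operators the same count is optimal among all deterministic methods. Yet on linear programs a method with serious and null steps needs at most $0.49N^*$ calls, so fixed-step methods are not minimax optimal. Finally, no deterministic method can guarantee fewer than $(\pi^{-2}-o(1))N^*$ calls on linear programs.

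**Key words.** volume algorithm – bundle methods – oracle complexity – fixed-step methods

## 1. Introduction

Take a linear program

$$\min\ \langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\in\Psi, \tag{1}$$

where $\Psi$ is a polytope over which linear functions are easy to minimize. The Volume Algorithm (VA) of Barahona and Anbil [3] relaxes $Ax=b$ and maximizes the resulting dual function $\theta$. It averages the subproblem solutions into a primal point $z$, and the supergradients into $w=Az-b$.

Bahiense, Maculan and Sagastizábal [2] showed that $w$ is an $\varepsilon$-supergradient of $\theta$ at an averaged point $p$, where $\varepsilon$ is computed without any value of $\theta$. They proposed a stopping test with separate tolerances $\delta_w$ for $\|w\|$ and $\delta_\varepsilon$ for $\varepsilon$. They also gave two revisions of VA. The model in the first, RVA, avoids function values, while the second, BVA, is a bundle method. Both use function values to declare serious steps. No complexity bound is given in [2], and two questions arise:

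– how quickly can the test be passed by the volume recursion alone?

– do serious steps improve the worst case?

For the objective gap, the second question has a negative answer. The subgradient method with a constant step is already exactly minimax optimal, and a bundle-like method can only match it [10]. More generally, Drori and Taylor [8] show how guarantees for methods with subspace searches can be reproduced with fixed steps.

We prove that the test of [2] behaves differently. With $N^*$ and the asymptotic regime as in the abstract:

– on duals of (1), fixed-step methods need $(1+o(1))N^*$ calls, and the volume recursion centered at $p$ attains this number (Theorems 1 and 2);

– on bounded monotone operators, no deterministic method improves on this leading term (Theorem 3);

– on duals of (1), serious steps reduce the count to at most $0.49N^*$ (Theorem 4);

– on duals of (1), every deterministic method needs $(\pi^{-2}-o(1))N^*$ calls (Theorem 5).

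We do not determine the optimal constant between $\pi^{-2}$ and $0.49$. We know of no earlier separation of fixed-step from adaptive methods on Lipschitz convex functions with $M$ and $R$ known.

Complexity bounds for proximal bundle methods appear in [7] and, for a test with two tolerances, in [14]. The closest work on small subgradients concerns related criteria. Davis and Drusvyatskiy [5] use the recursive regularization of Allen-Zhu [1] to make the gradient of the Moreau envelope small, at an inverse-square rate with a cubed logarithm. Foster et al. [11] give bounds that match up to logarithms for smooth stochastic problems. For Goldstein $(\delta,\epsilon)$-stationarity of convex functions, Kornowski and Shamir [12] prove the separate lower bounds $\Omega(\epsilon^{-2})$ and $\Omega(\sqrt{\log(1/\delta)})$. Our separation requires the leading constant, which none of these results provides.

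Section 2 fixes the model and gives two lemmas. Section 3 analyzes the volume recursion, and Section 4 proves the two matching lower bounds. The method with serious steps is in Section 5. Section 6 limits any further gain and extends the results to other stopping tests.

## 2. A few facts on oracles and certificates

### 2.1. Two classes of problems

We write $y$ for the multipliers, so that $\pi$ keeps its usual meaning. The dual function is

$$\theta(y)=\min_{x\in\Psi}\{\langle c,x\rangle+\langle Ax-b,y\rangle\}.$$

The class $\mathcal L$ consists of those duals for which $\|Ax-b\|\le M$ on $\Psi$ and some maximizer has norm at most $R$. At $y$, the oracle returns $\theta(y)$ and any supergradient $v\in\partial\theta(y)$. As usual, $w\in\partial_\varepsilon\theta(p)$ means that $\theta(y)\le\theta(p)+\langle w,y-p\rangle+\varepsilon$ for all $y$.

Call a set of pairs $(y,v)$ *decreasing* if $\langle v-v',y-y'\rangle\le0$ for any two of its members. The class $\mathcal M$ consists of the operators $T$ whose graph is maximal decreasing (that is, $-T$ is maximal monotone), whose values have norm at most $M$, and which have a zero of norm at most $R$. At $y$, the oracle returns any $v\in T(y)$. If $\theta\in\mathcal L$, then $\partial\theta\in\mathcal M$.

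A method knows $M$, $R$ and the tolerances, and sees the problem only through the oracle. Its guarantee must hold in every dimension and for all admissible oracle answers.

We construct linear programs by the standard interpolation argument; see [18].

**Lemma 1.** *Let $(y_i,v_i,\theta_i)$, $0\le i\le N$, satisfy $v_0=0$, $\|y_0\|\le R$, $\|v_i\|\le M$ and*

$$\theta_i\le\theta_j+\langle v_j,y_i-y_j\rangle\quad\text{for all }i,j. \tag{2}$$

*Then some $\theta\in\mathcal L$ has $\theta(y_i)=\theta_i$ and $v_i\in\partial\theta(y_i)$ for all $i$.*

*Proof.* Let $\Psi$ be the unit simplex, let $A$ have columns $v_j$, and put $b=0$ and $c_j=\theta_j-\langle v_j,y_j\rangle$. Then $\theta(y)=\min_j\{\theta_j+\langle v_j,y-y_j\rangle\}$. By (2), piece $i$ is active at $y_i$. In particular, $y_0$ is a maximizer. □

### 2.2. The stopping test

Given queries $y_j$, answers $v_j$ and convex multipliers $\mu_j$, define the *certificate*

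$$w=\sum_j\mu_jv_j,\qquad p=\sum_j\mu_jy_j,\qquad \varepsilon=\sum_j\mu_j\langle v_j-w,p-y_j\rangle. \tag{3}$$

Mixing in a new pair $(y,v)$ with weight $\alpha$ gives the recursion (15), (18), (20) of [2]:

$$\begin{aligned}w^+&=(1-\alpha)w+\alpha v,\qquad p^+=(1-\alpha)p+\alpha y,\\ \varepsilon^+&=(1-\alpha)\varepsilon+\alpha(1-\alpha)\langle v-w,p-y\rangle.\end{aligned} \tag{4}$$

On $\mathcal M$ we have $\varepsilon=\frac12\sum_{i,j}\mu_i\mu_j\langle v_i-v_j,y_j-y_i\rangle\ge0$. This is the error in the transportation formula of [4]. On $\mathcal L$, averaging the supergradient inequalities gives $w\in\partial_\varepsilon\theta(p)$, as in [2, Theorem 1]. For arbitrary vectors $y,u$, we also have

$$\varepsilon=\sum_j\mu_j\langle v_j-u,y-y_j\rangle-\langle w-u,y-p\rangle. \tag{5}$$

A method *passes the test* if it exhibits multipliers for which

$$\|w\|\le\delta_w\quad\text{and}\quad\varepsilon\le\delta_\varepsilon. \tag{6}$$

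This is test (45) of [2] with the stability center placed at $p$. Any other center adds a nonnegative term to $\varepsilon$, so our lower bounds cover it too.

A method is *fixed-step* if $y_t=\sum_{j<t}h_{tj}v_j$ and both the real numbers $h_{tj}$ and the multipliers $\mu_j$ are chosen in advance.

By scaling, we assume from now on that $M=R=1$, and write

$$\delta_w=\eta<1,\qquad \delta_\varepsilon=\eta e^{-K},\qquad N^*=K^2/\eta^2,\qquad n_0=\lceil K/\eta^2\rceil,$$

with $K\ge1$. The symbol $o(1)$ refers to $\eta\to0$ and $K\to\infty$, with no relation between the two. Note that $n_0=o(N^*)$.

### 2.3. Starting and finishing with null steps

The next lemma adapts the weighted averaging of [13]. By Minty's theorem [15], for $T\in\mathcal M$, any $\hat y$ and any $s>0$, there is a vector $u$ with $u\in T(\hat y+su)$.

**Lemma 2.** *Set $w_0=0$. For $t=1,\dots,n$, query $y_t=\hat y+sw_{t-1}$ and apply (4) with $\alpha=2/(t+1)$. Then $\|w_n-u\|\le4/\sqrt n$ and $\varepsilon_n\le8s/n$.*

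*Proof.* Let $r_t=\|w_t-u\|^2$ and $\gamma_t=\langle v_t-u,u-w_{t-1}\rangle$. Since $T$ is decreasing, $\gamma_t\ge0$. Expanding the square gives $r_t\le r_{t-1}-2\alpha(\gamma_t+r_{t-1})+4\alpha^2$. Hence

$$t(t+1)r_t+4t\gamma_t+2tr_{t-1}\le(t-1)t\,r_{t-1}+16.$$

The final multipliers are $\mu_t=2t/(n(n+1))$, so summation yields

$$\tfrac12r_n+\sum_t\mu_t\gamma_t+\tfrac12\sum_t\mu_tr_{t-1}\le8/n.$$

This bounds $r_n$. By (5) with $y=\hat y+su$,

$$\varepsilon_n/s=\sum_t\mu_t\gamma_t+\sum_t\mu_t\langle w_n-u,w_{t-1}-u\rangle,$$

which is at most the left-hand side of the preceding inequality. □

**Corollary 1.** *Take $n=n_0$ in Lemma 2.*

*(i) With $\hat y=0$ and $s=\sqrt{n_0}$, the certificate has $\|w\|\le5/\sqrt{n_0}$ and $\varepsilon\le8/\sqrt{n_0}$.*

*(ii) Let $\theta\in\mathcal L$, $\mathcal E>0$ and $\tilde w\in\partial_{\mathcal E}\theta(\hat y)$. With $s=n_0\mathcal E$, the certificate has $\|w\|\le\|\tilde w\|+6\eta/\sqrt K$ and $\varepsilon\le8\mathcal E$.*

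*Proof.* [(i)] If $y^\star$ is a zero of norm at most 1, then $\langle u,su-y^\star\rangle\le0$. Thus $\|u\|\le1/s$.

[(ii)] We have $s\|u\|^2\le\theta(\hat y+su)-\theta(\hat y)\le s\langle\tilde w,u\rangle+\mathcal E$. Thus $\|u\|^2\le\|\tilde w\|^2+2/n_0$.

In both cases Lemma 2 gives the claim. □

## 3. On the volume recursion

We center the volume move at the extragradient point $p$, keep $\alpha$ constant, and shrink the stepsize geometrically. The shrinking plays the role of the increasing regularization in [1, 5].

### 3.1. The algorithm XVA

Assume $K>41$ and put

$$n=\left\lceil\frac{(1+\eta)^2(K+\frac12\ln K)^2}{\eta^2(1-41/K)}\right\rceil,\qquad \alpha=\frac{\eta}{1+\eta}\sqrt{\frac{1-41/K}{n}}.$$

STEP 0. Obtain $(w,p,\varepsilon)$ from Corollary 1(i). Set $s=\sqrt{n_0}$.

STEP 1. Call the oracle at $y=p+sw$.

STEP 2. Apply (4) and set $s^+=(1-\alpha)s$. Return to Step 1 until it has been executed $n$ times. □

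### 3.2. An exact relation

**Theorem 1.** *XVA is a fixed-step method. It passes (6) on $\mathcal M$, hence on $\mathcal L$, with $n_0+n=(1+o(1))N^*$ calls.*

*Proof.* All coefficients are predetermined. Put $\Phi=\|w\|^2+2\varepsilon/s$. By (4),

$$\begin{aligned}2\varepsilon^+/s^+&=2\varepsilon/s-2\alpha\langle v-w,w\rangle,\\ \|w^+\|^2&=\|w\|^2+2\alpha\langle v-w,w\rangle+\alpha^2\|v-w\|^2.\end{aligned}$$

Therefore

$$\Phi^+=\Phi+\alpha^2\|v-w\|^2.$$

Initially $\Phi\le41/n_0\le41\eta^2/K$. While $\Phi\le\eta^2$, we have $\|w\|\le\eta$, so the next increment is at most $\alpha^2(1+\eta)^2=\eta^2(1-41/K)/n$. By induction, $\Phi\le\eta^2$ throughout. At the end, $\|w\|\le\eta$ and

$$\varepsilon\le\tfrac12\eta^2\sqrt{n_0}\,e^{-\alpha n}\le\eta\sqrt K\,e^{-\alpha n}\le\eta e^{-K}.\qquad□$$

## 4. Two matching lower bounds

### 4.1. Fixed steps on linear programs

We use the Gram matrix formulation of performance estimation [9, 18]. To handle all step coefficients at once, we read a dual solution of that formulation as a random walk and build supergradients from its escape probabilities.

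**Theorem 2.** *Let $K\ge3$ and $\bar\eta:=\eta\sqrt{1+2/K}<1/2$. A fixed-step method that passes (6) on $\mathcal L$ with $N$ calls has*

$$N\ge\frac{(1-2\bar\eta)^2}{\bar\eta^2}\bigl(K-\ln(2K^2)\bigr)^2=(1-o(1))N^*.$$

*Proof.* *Duality.* Let $\mathcal G$ be the compact convex set of Gram matrices of vectors $v_1,\dots,v_N,y_0$ of norm at most 1. Put $v_0=0$ and $\mu_0=0$, and define $y_1,\dots,y_N,w,\varepsilon$ by the coefficients of the method. Then $\|w\|^2$, $\varepsilon$ and

$$\gamma_{ij}:=\langle v_j,y_i-y_j\rangle\qquad(0\le i,j\le N)$$

are linear functions on $\mathcal G$.

A *circulation* is a matrix $\nu\ge0$ with $\sum_j\nu_{ij}=\sum_j\nu_{ji}$ for all $i$. Put $\Gamma=\eta e^K/K$ and

$$J(G,\nu)=\|w\|^2+\Gamma\varepsilon+\sum_{i,j}\nu_{ij}\gamma_{ij}.$$

Suppose that $G$ satisfies $\sum\nu_{ij}\gamma_{ij}\ge0$ for every circulation. By Farkas' lemma, (2) has a solution $(\theta_i)$. By Lemma 1, $G$ then describes a run of the method on $\mathcal L$, so (6) holds and $J(G,0)\le\eta^2(1+1/K)$. For every other $G$, $\inf_\nu J(G,\nu)=-\infty$.

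The function $J$ is continuous and affine in each argument, both sets are convex, and $\mathcal G$ is compact. The minimax theorem [17] therefore allows us to exchange $\sup_G$ and $\inf_\nu$. We obtain a circulation with

$$\max_{G\in\mathcal G}J(G,\nu)<\bar\eta^2. \tag{7}$$

After adding a small constant to every entry, we may assume that all $\nu_{ij}>0$. The circulation property lets us rewrite $J$ as

$$J=\|w\|^2+\sum_{i=0}^N\langle y_i,d_i\rangle,\qquad d_i:=\sum_j\nu_{ij}(v_j-v_i)+\Gamma\mu_i(w-v_i). \tag{8}$$

*A random walk.* From state $i\in\{0,\dots,N\}$, jump to $j$ with probability proportional to $\nu_{ij}$, or escape with probability proportional to $\Gamma\mu_i$. Let $f_k(i)$ be the probability, starting at $i$, of escaping before visiting $\{0,\dots,k\}$. Then $f_k(i)=0$ for $i\le k$, and

$$\sum_j\nu_{ij}\bigl(f_k(j)-f_k(i)\bigr)+\Gamma\mu_i\bigl(1-f_k(i)\bigr)=0\qquad(i>k). \tag{9}$$

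Moreover, $1>f_0\ge f_1\ge\dots\ge f_N=0$. Define

$$C_k=\sum_i\mu_i(1-f_k(i)),\qquad a_k=1-C_{k-1}/C_k\in[0,1).$$

Since $C_N=1$, we have $C_0=\prod_{k=1}^N(1-a_k)$. Sum (9) for $k=0$ over $i\ge1$. As $\sum_{i,j\ge0}\nu_{ij}(f_0(j)-f_0(i))=0$, this gives

$$\sum_j\nu_{0j}f_0(j)=\Gamma C_0. \tag{10}$$

*A test matrix.* Let $e_1,\dots,e_N$ be orthonormal. Put $B=1/(1+\|a\|)$ and

$$v_i=B\sum_{k=1}^N\bigl[f_{k-1}(i)-(1-a_k)f_k(i)\bigr]e_k,\qquad y_0=\frac1{\sqrt N}\sum_{k=1}^Ne_k.$$

The bracket is the sum of $f_{k-1}(i)-f_k(i)$ and $a_kf_k(i)$. The first terms are nonnegative and add up to $f_0(i)\le1$. The second terms lie in $[0,a_k]$. Hence $\|v_i\|\le1$, and these vectors define a member of $\mathcal G$. The $k$-th coordinate of $w$ is

$$B\bigl[1-C_{k-1}-(1-a_k)(1-C_k)\bigr]=Ba_k.$$

Each $v_i$ lies in the span of $e_1,\dots,e_i$. Thus, for $i\ge1$, $y_i$ lies in the span of $e_1,\dots,e_{i-1}$. For $k<i$, equation (9) holds at $i$ for both $f_{k-1}$ and $f_k$, and so $\langle d_i,e_k\rangle=0$. Consequently $\langle y_i,d_i\rangle=0$ for every $i\ge1$, whatever the step coefficients are.

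The coordinates of $v_j$ add up to at least $Bf_0(j)$. By (10), $\langle y_0,d_0\rangle\ge B\Gamma C_0/\sqrt N$. Now (7) and (8) give

$$B^2\|a\|^2+\frac{B\Gamma}{\sqrt N}\prod_k(1-a_k)\le\bar\eta^2. \tag{11}$$

*Conclusion.* The first term of (11) shows that $\|a\|\le\bar\eta/(1-\bar\eta)$ and $B\ge1-\bar\eta$. Therefore

$$-\sum_k\ln(1-a_k)\le\frac{\sqrt N\|a\|}{1-\|a\|}\le\kappa:=\frac{\bar\eta\sqrt N}{1-2\bar\eta}.$$

The second term of (11) then yields $\kappa e^\kappa\ge\Gamma/\bar\eta\ge e^K/(2K)$. Hence $\kappa\ge K-\ln(2K^2)$. □

### 4.2. Arbitrary steps on monotone operators

The proof of Theorem 1 used only monotonicity. We show next that adaptive choices cannot improve its constant under that hypothesis alone.

We combine the resisting oracle of [16] with the following case of the Debrunner–Flor theorem [6]. *If $C\subset\mathbb R^m$ is nonempty, compact and convex, and $S\subset\mathbb R^m\times C$ is decreasing, then for every $y$ there is $v\in C$ such that $S\cup\{(y,v)\}$ is decreasing.*

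**Theorem 3.** *Let $\eta<1/2$. A deterministic method that passes (6) on $\mathcal M$ with $N$ calls has*

$$N\ge(1-2\eta)^2(K-\ln K)^2/\eta^2=(1-o(1))N^*.$$

*Proof.* Put $\tau=1-2\eta$ and $W_t=\{w\in\mathbb R^t_+:\|w\|\le\eta\}$. For $w\in W_t$, define

$$Y_j(w)=\frac1{\sqrt N}\prod_{i\le j}\frac{\tau}{\tau+w_i}\quad(0\le j\le t),\qquad Y(w)=(Y_1(w),\dots,Y_t(w)).$$

The map $Y$ is decreasing on $W_t$. Indeed, for a direction $d$, let $S_j=\sum_{i\le j}d_i/(\tau+w_i)$. The derivative of $Y_j$ along $d$ is $-Y_jS_j$, and

$$\sum_jd_jY_jS_j=\tau\sum_jY_{j-1}S_j(S_j-S_{j-1})\ge\frac\tau2\sum_jY_{j-1}(S_j^2-S_{j-1}^2)\ge0.$$

The last step is summation by parts, since $Y_j$ is positive and nonincreasing in $j$.

We answer the queries in $\mathbb R^{2N}$. On receiving $y_t$, choose a unit vector $e_t$ orthogonal to $y_1,\dots,y_t,e_1,\dots,e_{t-1}$, and identify $\mathbb R^t$ with the span of $e_1,\dots,e_t$. After $t$ calls we maintain three properties: the pairs $(y_i,v_i)$ form a decreasing set, each $v_i$ is a vector of $\mathbb R^t_+$ of norm at most 1, and

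$$\langle v_i-w,\,y_i-Y(w)\rangle\le-\tau Y_t(w)\qquad(i\le t,\ w\in W_t). \tag{12}$$

They hold vacuously for $t=0$.

Let $y_{t+1}$ be the next query, and write $e=e_{t+1}$. By (12), the previous pairs together with

$$\bigl(Y(w)+Y_t(w)e,\ w+\tau e\bigr),\qquad w\in W_t,$$

form a decreasing set. Extend this set to $y_{t+1}$, taking for $C$ the convex hull of its second components. The new value has the form $g+\beta\tau e$, where

$$g=(1-\beta)\bar v+\beta\bar w,\qquad \beta\in[0,1],\quad \bar v\in\operatorname{conv}\{v_1,\dots,v_t\},\quad \bar w\in W_t.$$

(For $t=0$, $\beta=1$.) It satisfies

$$\langle g-w,\,y_{t+1}-Y(w)\rangle\le-(1-\beta)\tau Y_t(w)\qquad(w\in W_t). \tag{13}$$

Answer $v_{t+1}=g+\beta(1-\eta)e$. This vector is nonnegative and has norm at most 1. The answers remain decreasing, because $e$ is orthogonal to all queries made so far.

To check (12), let $w^+=w+ae\in W_{t+1}$ and $Y_+=Y_{t+1}(w^+)$. Then $\tau Y_t(w)=(\tau+a)Y_+$ and $a\le\eta$. By (13),

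$$\begin{aligned}\langle v_{t+1}-w^+,y_{t+1}-Y(w^+)\rangle&\le-\bigl[(1-\beta)(\tau+a)+\beta(1-\eta)-a\bigr]Y_+\\&=-\bigl[\tau+\beta(\eta-a)\bigr]Y_+\le-\tau Y_+.\end{aligned}$$

For the earlier pairs, the same calculation applies with $\beta=0$. This completes the induction.

After $N$ calls, (12) with $w=0$ allows us to add the pair $(Y(0),0)$, where $\|Y(0)\|=1$. Extend the resulting set maximally among decreasing sets with values in the unit ball. By Debrunner–Flor, it has a value at every point. No pair $(y,v)$ with $\|v\|>1$ can be added either, as comparison with a value at $y-v$ shows. Thus the answers come from some $T\in\mathcal M$.

If a certificate has $\|w\|\le\eta$, then $w\in W_N$. Put $\kappa=\eta\sqrt N/\tau$. By (5) and (12),

$$\varepsilon=\sum_j\mu_j\langle v_j-w,Y(w)-y_j\rangle\ge\tau Y_N(w)\ge\eta e^{-\kappa}/\kappa.$$

So (6) requires $\kappa e^\kappa\ge e^K$, whence $\kappa\ge K-\ln K$. □

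## 5. A volume method with serious steps

We now use function values. The state is a center $\hat y$ and a cut $w\in\partial_{\mathcal E}\theta(\hat y)$. If a sampled value comes close enough to this cut, we move the center and keep the cut. Otherwise we keep the center and replace the cut by an average of the new ones. The failure of the serious-step tests is what makes this average accurate.

### 5.1. The algorithm SVA

Let $\lambda_0$ be a sufficiently large absolute constant. Put

$$\rho=e^{-1.9},\qquad \eta'=\eta(1-6/\sqrt K),\qquad \mathcal E_{\min}=\eta e^{-K}/8.$$

STEP 0. Obtain $(w,p,\varepsilon)$ from Corollary 1(i). Set $\hat y=p$ and $\mathcal E=\varepsilon$.

STEP 1. If $\mathcal E\le\mathcal E_{\min}$, go to Step 4. Otherwise define

$$\lambda=\lambda_0+\ln\frac{\mathcal E}{\mathcal E_{\min}},\qquad q=\frac{\eta'^2-\|w\|^2}{(1+\eta)^2},\qquad n=\Bigl\lceil\frac{0.48\lambda}{q}\Bigr\rceil,$$

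$$\lambda'=\lambda-1.9,\qquad q'=q-\frac4{3n},\qquad s=\frac{\rho\,\mathcal E\lambda'}{(1+\eta)^2q'},\qquad \mu_j=\frac{2(n+1-j)}{n(n+1)}.$$

Set $d_0=w$.

STEP 2. For $j=1,\dots,n$, call the oracle at $y_j=\hat y+sd_{j-1}$ and compute

$$g_j=\theta(\hat y)+\mathcal E+\langle w,y_j-\hat y\rangle-\theta(y_j)\ge0.$$

– If $g_j\le e^{-j/(2n)}\mathcal E$, make a *serious step*: replace $(\hat y,\mathcal E)$ by $(y_j,g_j)$ and go to Step 1.

– Otherwise make a *null step*: set $d_j=d_{j-1}+\mu_j(v_j-w)$.

STEP 3. After $n$ null steps, replace $(w,\mathcal E)$ by

$$w^+=d_n=\sum_j\mu_jv_j,\qquad \mathcal E^+=\sum_j\mu_j\bigl[\theta(y_j)+\langle v_j,\hat y-y_j\rangle-\theta(\hat y)\bigr],$$

and go to Step 1.

STEP 4. Apply Corollary 1(ii) at $\hat y$ with error $\mathcal E_{\min}$, and stop. □

Both kinds of update preserve $w\in\partial_{\mathcal E}\theta(\hat y)$. We call the work between two visits to Step 1 a *stage*.

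### 5.2. Complexity properties

Define $\lambda$ and $q$ by the formulas of Step 1 for every state, with $\ln0=-\infty$. Let $\Phi=\max\{\lambda,0\}^2/q$.

**Lemma 3.** *Let $\theta\in\mathcal L$ and $K>36$, and let $\lambda_0$ be large enough. A stage that starts with $q>0$ ends with $q>0$, and it decreases $\Phi$ by at least $2.05$ times its number of calls.*

*Proof.* At the start of a stage, $\lambda>\lambda_0$ and $q\le1$. Hence $n\ge0.48\lambda_0$ and

$$n=\bigl(0.48+O(1/\lambda_0)\bigr)\lambda/q,\qquad q'\ge q(1-2.78/\lambda)>0,\qquad \lambda'>2.$$

All $O(\cdot)$ constants in this proof are absolute.

Suppose the stage ends with a serious step at call $j$. Then $q$ is unchanged and $\lambda$ drops by at least $j/(2n)\le1/2$. So $\Phi$ drops by at least

$$\frac{(2\lambda-\frac12)j}{2nq}=\Bigl(\frac1{0.48}-O(1/\lambda_0)\Bigr)j\ge2.05j.$$

Suppose instead that the stage reaches Step 3. By the definitions of $g_j$ and $d_j$,

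$$\begin{aligned}\mathcal E^+&=\sum_j\mu_j(\mathcal E-g_j)-s\sum_j\langle d_j-d_{j-1},d_{j-1}\rangle\\&=\sum_j\mu_j(\mathcal E-g_j)-\frac s2\Bigl(\|w^+\|^2-\|w\|^2-\sum_j\mu_j^2\|v_j-w\|^2\Bigr).\end{aligned} \tag{14}$$

As $n\to\infty$,

$$\sum_j\mu_j\bigl(1-e^{-j/(2n)}\bigr)\to\int_0^12(1-r)(1-e^{-r/2})\,dr=5-8e^{-1/2}<0.148<\rho.$$

Since all $n$ tests failed, $\sum_j\mu_j(\mathcal E-g_j)\le\rho\mathcal E$ for large $\lambda_0$. Also $\sum_j\mu_j^2\le4/(3n)$ and $\|v_j-w\|\le1+\eta$. With $\xi=\mathcal E^+/(\rho\mathcal E)\ge0$, identity (14) and the choice of $s$ give

$$q^+\ge q'\Bigl(1+\frac{2(\xi-1)}{\lambda'}\Bigr)>0,\qquad \lambda^+=\lambda'+\ln\xi.$$

We claim that $\Phi^+\le\lambda'^2/q'$. This is clear if $\lambda^+\le0$. Otherwise put $t=\ln\xi>-\lambda'$. It suffices to prove $(1+t/\lambda')^2\le1+2(e^t-1)/\lambda'$, that is,

$$e^t-1-t\ge t^2/(2\lambda').$$

The function $(e^t-1-t)/t^2=\int_0^1(1-r)e^{rt}\,dr$ is increasing. At $t=-\lambda'$ it is at least $(\lambda'-1)/\lambda'^2\ge1/(2\lambda')$, which proves the claim.

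Finally,

$$\Phi-\Phi^+\ge\frac{\lambda^2}{q}\Bigl[1-\frac{(1-1.9/\lambda)^2}{1-2.78/\lambda}\Bigr]=\bigl(1.02-O(1/\lambda_0)\bigr)\frac\lambda q\ge2.05n,$$

because $1.02/0.48=2.125$. □

**Theorem 4.** *If $\eta$ is small enough and $K$ is large enough, SVA passes (6) on $\mathcal L$ with at most $0.49N^*$ calls.*

*Proof.* After Step 0, $\|w\|\le5\eta/\sqrt K$ and $\mathcal E\le8\eta/\sqrt K$. So $q=(1-o(1))\eta^2$ and $\lambda\le K+O(1)$, which gives $\Phi\le(1+o(1))N^*$. By Lemma 3, Step 4 is reached after at most $\Phi/2.05$ further calls, with $\|w\|\le\eta'$. Corollary 1(ii) then yields (6). Steps 0 and 4 use $2n_0=o(N^*)$ calls, and $1/2.05<0.49$. □

The constants were chosen for a short proof, and we make no claim about practical tolerances.

## 6. Further limits

### 6.1. Arbitrary steps on linear programs

By Theorem 4, the operator in Theorem 3 cannot in general be a superdifferential. To obtain a bound on $\mathcal L$, we replace the map $Y$ of that proof by the gradient of a concave function.

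Fix $\zeta\in(0,1/4)$, $\eta\le\zeta^2$ and $N\ge1$. Put $\omega=\eta/\sqrt N$ and $C=\pi/(2(1-3\zeta))$. Let $g:\mathbb R\to\mathbb R$ solve

$$g(0)=0,\qquad g'=\min\bigl\{\zeta,\ C(\omega+\max\{g,0\}^2/\omega)\bigr\}.$$

Then $g$ is increasing and convex, and $F(u):=u-g(u)$ is increasing and concave. The number $\bar u:=g^{-1}(\eta)$ satisfies

$$0<\bar u\le\frac\eta\zeta+\int_0^\infty\frac{dr}{C(\omega+r^2/\omega)}\le1-2\zeta,\qquad \eta+F(\bar u)=\bar u. \tag{15}$$

For $a\in\mathbb R^N$, define $u_{N+1}=0$ and $u_j=a_j+F(u_{j+1})$, and put $V(a)=F(u_1)/\sqrt N$. The function $V$ is concave and $V(0)=0$. Its gradient $Y(a)$ has the positive, nonincreasing coordinates

$$Y_j(a)=\frac1{\sqrt N}\prod_{i\le j}\bigl(1-g'(u_i)\bigr).$$

**Lemma 4.** *If $\|w\|\le\eta$, then $Y_N(w)\ge N^{-1/2}\exp\bigl(-\pi\eta\sqrt N/(1-4\zeta)\bigr)$.*

*Proof.* Let $\sigma_j=g(u_j)$ and $\phi_j=F(u_j)$, so that $\phi_j-\phi_{j+1}=w_j-\sigma_j$. The function $H(\phi)=\int_0^\phi g\circ F^{-1}$ is convex and nonnegative, and $H'(\phi_j)=\sigma_j$. Hence

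$$0\le H(\phi_1)=\sum_j\bigl(H(\phi_j)-H(\phi_{j+1})\bigr)\le\langle\sigma,w-\sigma\rangle.$$

Thus $\|\sigma\|\le\eta$, and $\sum_jg'(u_j)\le C(N\omega+\eta^2/\omega)=2C\eta\sqrt N$. It remains to use $-\ln(1-r)\le r/(1-\zeta)$ for $0\le r\le\zeta$, together with $(1-3\zeta)(1-\zeta)\ge1-4\zeta$. □

**Theorem 5.** *A deterministic method that passes (6) on $\mathcal L$ needs at least $(\pi^{-2}-o(1))N^*$ calls.*

*Proof.* Let the method make $N$ calls in $\mathbb R^{2N}$, and choose $e_1,\dots,e_N$ as in the proof of Theorem 3. For $1\le k\le N$ and $a\in\mathbb R^{k-1}$ with $\|a\|\le\eta$, consider the affine function

$$\ell_{k,a}(y)=\langle a+(1-\zeta)e_k,\,y\rangle-V(a+\bar ue_k).$$

Its slope has norm at most 1. At call $t$, return the value $\theta_t$ and the slope $v_t$ of a function that is smallest at $y_t$ among those with $k\le t$. This uses only $e_1,\dots,e_t$.

Let $P$ be the projection onto $\mathbb R^{t-1}$. Suppose that $x\in\mathbb R^N$ either has norm at most $\eta$ or equals $a+\bar ue_k$ with $k>t$. Backward induction with (15) shows that the recursion for $V(x)$ has $u_t\le\bar u$. Hence $V(x)\le V(Px+\bar ue_t)$. Since $y_t$ is orthogonal to $e_t,\dots,e_N$, we conclude that

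$$\theta_t\le\ell_{k,a}(y_t)\ \text{ for all }k,a,\qquad \theta_t\le\langle w,y_t\rangle-V(w)\ \text{ for }w\in\mathbb R^N,\ \|w\|\le\eta. \tag{16}$$

In particular, $\theta_t\le0$. Put $y_0=Y(0)$, which has norm at most 1. Concavity of $V$ gives $\ell_{k,a}(y_0)\ge0$ for all $k,a$. Thus (2) holds with $\theta_0=0$, and by Lemma 1 the answers come from a member of $\mathcal L$.

Now take a certificate with $\|w\|\le\eta$. If call $t$ returned a function of index $k$, then $\theta_t=\langle v_t,y_t\rangle-V(x_t)$, where $x_t=v_t-(1-\zeta-\bar u)e_k$. By (16), concavity and (15),

$$\langle w-v_t,y_t\rangle\ge V(w)-V(x_t)\ge\langle Y(w),w-x_t\rangle\ge\langle Y(w),w-v_t\rangle+\zeta Y_N(w).$$

Averaging with the multipliers $\mu_t$ gives $\varepsilon\ge\zeta Y_N(w)$. With $\kappa=\eta\sqrt N$, Lemma 4 shows that (6) requires

$$\kappa\exp\bigl(\pi\kappa/(1-4\zeta)\bigr)\ge\zeta e^K.$$

Hence $\kappa\ge(1-4\zeta-o(1))K/\pi$. Since $\zeta$ can be any small positive number, the result follows. □

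### 6.2. Other stopping tests

The results on $\mathcal L$ do not depend on the particular certificate (3). They also apply to tests that use the true linearization error, as in BVA.

**Corollary 2.** *On $\mathcal L$, the asymptotic bounds of Theorems 1, 2, 4 and 5 remain valid if the task is only to output a point $\hat y$ at which $\partial_{\delta_\varepsilon}\theta(\hat y)$ contains a vector of norm at most $\delta_w$. For a fixed-step method, $\hat y$ is required to be a predetermined linear combination of the answers.*

*Proof.* A certificate satisfying (6) solves this task with $\hat y=p$. Conversely, append to a method for this task the $n_0$ predetermined steps of Corollary 1(ii). The resulting method passes (6) with tolerances $(1+6/\sqrt K)\delta_w$ and $8\delta_\varepsilon$. This changes $N^*$ by a factor $1+o(1)$. □

The following table collects the optimal worst-case numbers of calls.

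| METHODS | PROBLEMS | CALLS $/\,N^*$ |
|---|---|---|
| fixed-step | duals of linear programs | $1+o(1)$ |
| deterministic | bounded monotone operators | $1+o(1)$ |
| deterministic | duals of linear programs | between $\pi^{-2}-o(1)$ and $0.49$ |

On duals of linear programs, adaptivity therefore saves asymptotically a factor greater than 2 and at most $\pi^2$. Its exact value remains open.
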